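\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tz}{\widetilde{\zeta}}
\newcommand{\hz}{\widehat{\zeta}}
\newcommand{\cz}{\check{\zeta}}

\begin{document}
\begin{frontmatter}

\title{Backward Error Analysis of an Inexact Step of the\\ Bilinear Iterative Rational Krylov Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large bilinear dynamical systems are commonly replaced by models of small order $r$ before they are simulated. The Bilinear Iterative Rational Krylov Algorithm (BIRKA) is a standard way of doing so. Each of its steps solves two large linear systems, often only approximately. Choudhary and Ahuja proved that such a step is backward stable if the solver satisfies Petrov-Galerkin conditions and two norms are less than one. Their estimate is of square root order and depends on the conditioning of the projection bases. For a mean-square stable full model and a stable, minimal current iterate, we prove a bound that is of first order in the Gramian-weighted residuals, holds for residuals of any size, and has constants determined by the full model alone. Whenever the step is defined, the bound applies to Petrov-Galerkin solvers and, after an $r\times r$ correction of the projection, to every solver. The perturbed model is stable and has $2r$ additional states. If the computed model is stable, it is the nearest perturbed model in the $H_2$-norm. In general, neither the number $2r$ nor the first order constants can be lowered. Under an invertibility assumption, we also show that sufficiently small residuals of any solver amount to a perturbation of the state matrix alone. Finally, we determine the condition number of a step whose output is stable.
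\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A bilinear dynamical system of order $n$, with $m$ inputs and $p$ outputs, has the form
\begin{equation*}
\zeta:\quad \dot x(t)=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation*}
where $A,N_k\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. We write $\zeta=(A,N_k,B,C)$. The system is linear if all $N_k$ vanish. Its input-output behaviour is described by the Volterra kernels
\begin{equation}\label{eq:kernels}
Ce^{At_j}N_{k_j}e^{At_{j-1}}\cdots N_{k_2}e^{At_1}B,\qquad j\ge1,\quad 1\le k_2,\ldots,k_j\le m,\quad t_1,\ldots,t_j\ge0 .
\end{equation}

Model reduction replaces $\zeta$ by a system of order $r\ll n$ with nearly the same behaviour. For linear systems, the Iterative Rational Krylov Algorithm (IRKA) \cite{GAB} looks for a reduced model that satisfies the first order conditions of $H_2$-optimality. BIRKA \cite{BB,FG} does the same for bilinear systems. Most of the work in both algorithms goes into large linear systems of equations. When these are solved iteratively, one wants to know whether the computed model is the exact output for a nearby full model.

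For linear dynamical systems, Beattie, Gugercin and Wyatt \cite{BGW} proved this for solvers whose residuals satisfy Petrov-Galerkin conditions. They note that GMRES is not such a solver. Choudhary and Ahuja \cite{CA} carried the result over to BIRKA. Under the Petrov-Galerkin conditions, they show that an inexact step is an exact step for $\tz=(A+F,N_k,B,C)$, with an explicit $F$. If the inverse Lyapunov operator of $\zeta$ and a Kronecker sum built from $F$ both have norm less than one, they obtain $\|\zeta-\tz\|_{H_2}^2=\mathcal O(\|F\|)$. The distance itself is thus bounded by $\mathcal O(\|F\|^{1/2})$, and $F$ contains the inverse of the product of the two computed bases. Their later paper \cite{CA2} treats truncated BIRKA under further orthogonality conditions. A different backward error, caused by stopping IRKA after finitely many exact steps, is studied in \cite{BDG}.

We improve the stability theorem of \cite{CA}. As in that paper, we study one step and neglect rounding errors. Suppose that the full model is stable and the current iterate is stable and minimal, in the sense of Section~\ref{sec:birka}. Our results are as follows.
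\begin{enumerate}[label=(\roman*)]
\item For a stable computed model, we decide whether any stable full model reproduces it, and we construct the nearest one (Theorem~\ref{thm:first}).
\item For Petrov-Galerkin solvers, we bound the backward error by $c_1\rho_B+c_2\rho_C+c_3\rho_B\rho_C$, where $\rho_B,\rho_C$ are weighted residual norms. The constants are explicit and do not depend on $r$, on the iterate, or on the bases. There is no smallness assumption. A corrected step, whenever it is defined, obeys the same bound for every solver (Corollary~\ref{cor:main}).
\item Our perturbed model has order $n+2r$. No such bound holds in general with a smaller order, or for arbitrary solvers without a correction. The constants $c_1,c_2$ are attained in a limit (Section~\ref{sec:examples}).
\item If the exact output is stable, the condition number of the step is the secant of an angle between two tangent spaces. It equals one at a fixed point (Theorem~\ref{thm:cond}). Only an approximate condition number is given in \cite{CA}.
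\end{enumerate}
We also strengthen the result of \cite{CA} in its original form, where only $A$ is perturbed and the iterate need not be stable. Under an invertibility assumption and for small residuals, the Petrov-Galerkin conditions can be dropped, and the distance is $\mathcal O(\|F\|)$ (Theorem~\ref{thm:Aonly}).

The proofs use three ideas from elsewhere. Mlinari\'c, Beattie, Drma\v c and Gugercin \cite{MBDG} describe a step of IRKA by orthogonality to the tangent space at the current iterate; we use the bilinear form of this description. Our orthonormal coordinates on that space adapt the gauge fixing used for continuous matrix product states \cite{HCOV}. Identity \eqref{eq:energy} extends the low-rank factorization of the Lyapunov residual that is known for the ADI iteration; see \cite{WP}.

Section~\ref{sec:birka} recalls BIRKA, and Section~\ref{sec:stability} proves the stability result. Section~\ref{sec:analysis} discusses the assumptions, perturbations of $A$, and accuracy. Examples are in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}. We use the following notation.
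\begin{enumerate}[label=\alph*.]
\item For matrices, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\tr(X^TY)$. The inner product of two tuples of matrices is the sum over their entries. The semidefinite order is written $\preceq$.
\item $\cH$ is the real Hilbert space of square integrable families of kernels indexed as in \eqref{eq:kernels}. Thus $\|\zeta\|_{H_2}^2$ is the sum of the integrals of the squared Frobenius norms of all kernels. Addition in $\cH$ is parallel connection of systems.
\item Sums over $k$ run from $1$ to $m$, and $e_j$ is the $j$th coordinate vector.
\end{enumerate}

\section{Interpolatory Model Reduction by BIRKA}\label{sec:birka}

The Lyapunov operator of $\zeta$ and its adjoint are
\[
\cL(X)=AX+XA^T+\sum_kN_kXN_k^T,\qquad \cL^*(X)=A^TX+XA+\sum_kN_k^TXN_k .
\]
We call $\zeta$ \emph{stable} if all eigenvalues of $\cL$ have negative real part. This is mean-square stability, the usual setting for the $H_2$-norm. We need the following standard facts.

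\begin{theorem}[\cite{Damm,BD,ZL}]\label{thm:known}
The system $\zeta$ is stable if and only if $\cL^*(X)\prec0$ for some $X\succ0$. In that case $A$ is Hurwitz, and $-\cL^{-1}$ and $-(\cL^*)^{-1}$ preserve positive definiteness and semidefiniteness. Moreover, $\zeta\in\cH$, and the Gramians $P=-\cL^{-1}(BB^T)$ and $Q=-(\cL^*)^{-1}(C^TC)$ satisfy $\|\zeta\|_{H_2}^2=\tr(CPC^T)=\tr(B^TQB)$.
\end{theorem}

A stable system is \emph{minimal} if $P\succ0$ and $Q\succ0$.

Let $\zeta_i=(A_i,N_{ik},B_i,C_i)$, $i=1,2$, be stable. Their parallel connection is stable, by the criterion above. So is any system whose matrices $A,N_k$ are block upper triangular with these diagonal blocks, because a scaling of the state makes the off-diagonal blocks arbitrarily small. The off-diagonal block $X$ of the Gramian $P$ of the parallel connection solves
\begin{equation}\label{eq:cross}
A_1X+XA_2^T+\sum_kN_{1k}XN_{2k}^T+B_1B_2^T=0,\qquad\text{and}\qquad \langle\zeta_1,\zeta_2\rangle_{H_2}=\tr(C_1XC_2^T)
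\end{equation}
by polarization. The operator acting on $X$ here is invertible, since it is the restriction of an invertible Lyapunov operator to an invariant subspace. By \eqref{eq:cross}, a stable system depends continuously on its matrices as an element of $\cH$.

Let $\cz=(\check A,\check N_k,\check B,\check C)$ be the current iterate, of order $r$. Put
\[
\cS_\zeta(X)=AX+X\check A^T+\sum_kN_kX\check N_k^T,\qquad
\cS_\zeta^*(Y)=A^TY+Y\check A+\sum_kN_k^TY\check N_k .
\]
BIRKA, listed in Algorithm~\ref{alg}, takes its projection bases from
\begin{equation}\label{eq:exact}
\cS_\zeta(V)+B\check B^T=0,\qquad \cS_\zeta^*(W)+C^T\check C=0 .
\end{equation}
We use this real form throughout. Diagonalizing $\check A$ first, as in \cite{BB,CA}, only multiplies the solutions and residuals from the right by invertible matrices.

\begin{algorithm}
\caption{BIRKA \cite{BB}}\label{alg}
\begin{enumerate}[label=\arabic*:]
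\item Input: $\zeta=(A,N_k,B,C)$.
\item Choose an initial iterate $\cz$ of order $r$.
\item Repeat until the iterates settle:
\begin{enumerate}[label=\alph*.]
\item Solve \eqref{eq:exact} for $V,W\in\R^{n\times r}$.
\item Set $V_r=\operatorname{orth}(V)$, $W_r=\operatorname{orth}(W)$ and $U^T=(W_r^TV_r)^{-1}W_r^T$.
\item Replace $\cz$ by $(U^TAV_r,\ U^TN_kV_r,\ U^TB,\ CV_r)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

We fix $\cz$ and write $g(\zeta)$ for the result of one exact step. It is defined when $\cS_\zeta$ and $W^TV$ are invertible. Reduced models that differ by a change of state coordinates are identified, so the result depends only on the ranges of $V$ and $W$. The map $g$ accepts full models of any order.

Suppose that $\zeta$ is stable and that $\cz$ is stable and minimal, with Lyapunov operator $\check{\cL}$ and Gramians $\check P,\check Q$. Then $V$ and $W$ are the off-diagonal blocks of the two Gramians of the parallel connection of $\zeta$ and $\cz$. Taking Schur complements gives
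\begin{equation}\label{eq:schur}
V\check P^{-1}V^T\preceq P,\qquad W\check Q^{-1}W^T\preceq Q .
\end{equation}

\section{Backward Stability}\label{sec:stability}

An inexact solver returns matrices $\tV,\tW\in\R^{n\times r}$. Their residuals $R_B,R_C$ are defined by
\begin{equation}\label{eq:inexact}
\cS_\zeta(\tV)+B\check B^T+R_B=0,\qquad \cS_\zeta^*(\tW)+C^T\check C+R_C=0 .
\end{equation}
If $\tW^T\tV$ is invertible, lines 3b and 3c produce a reduced model $\tz_r$. The Petrov-Galerkin conditions of \cite{BGW,CA} are
\begin{equation}\label{eq:PG}
\tW^TR_B=0,\qquad \tV^TR_C=0 .
\end{equation}
We assume them only where we say so. They are restrictive even for BiCG: applied to the vectorized pair \eqref{eq:exact} with zero initial guesses, its orthogonality relations say that the traces of these two $r\times r$ matrices vanish.

Following \cite{CA}, we divide backward stability into two conditions. The first is that the computed model equals $g(\tz)$ for some $\tz$. The second is that $\|\zeta-\tz\|_{H_2}$ is small when the residuals are. The \emph{backward error} of a reduced model $\hz$ is
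\[
\eta(\hz)=\inf\big\{\|\zeta-\zeta'\|_{H_2}:\ \zeta'\text{ is stable, of any order, and } g(\zeta')=\hz\big\}.
\]

\emph{In this section $\zeta$ is stable, and $\cz$ is stable and minimal.} We measure the residuals by
\[
\rho_B=\|R_B\check P^{-1/2}\|_F,\qquad \rho_C=\|R_C\check Q^{-1/2}\|_F .
\]
A change of coordinates $\check A\mapsto S^{-1}\check AS$ multiplies $V,\tV,R_B$ from the right by $S^{-T}$, and $W,\tW,R_C$ by $S$. It replaces $\check P$ by $S^{-1}\check PS^{-T}$ and $\check Q$ by $S^T\check QS$. Hence it leaves $g$, $\tz_r$, $\rho_B$, $\rho_C$ and \eqref{eq:PG} unchanged. We may therefore take $\check P=I$, that is,
\begin{equation}\label{eq:normal}
\check A+\check A^T+\sum_k\check N_k\check N_k^T+\check B\check B^T=0 .
\end{equation}

\subsection{The First Condition of Backward Stability}\label{sec:first}

We begin by identifying what a step uses from the full model. For $X,Y\in\R^{n\times r}$, define the tuple
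\[
M(\zeta;X,Y)=(M_A,M_k,M_B,M_C)=(Y^TX,\ Y^TN_kX,\ Y^TB,\ CX).
\]
We call $M(\zeta)=M(\zeta;V,W)$ the \emph{moments} of $\zeta$, and put $\tM=M(\zeta;\tV,\tW)$. Multiply the first equation of \eqref{eq:inexact} by $\tW^T$, and the transpose of the second by $\tV$. This gives
\begin{equation}\label{eq:WAV}
\begin{aligned}
-\tW^TA\tV&=\tM_A\check A^T+\sum_k\tM_k\check N_k^T+\tM_B\check B^T+\tW^TR_B\\
&=\check A^T\tM_A+\sum_k\check N_k^T\tM_k+\check C^T\tM_C+R_C^T\tV .
\end{aligned}
\end{equation}
For any tuple $M$ of this size, let
\[
\cD(M)=\check A^TM_A+\sum_k\check N_k^TM_k+\check C^TM_C-M_A\check A^T-\sum_kM_k\check N_k^T-M_B\check B^T,
\]
and call $M$ \emph{consistent} if $\cD(M)=0$. By \eqref{eq:WAV},
\begin{equation}\label{eq:defect}
\cD(\tM)=\tW^TR_B-R_C^T\tV .
\end{equation}
If $M_A$ is invertible, we build a reduced model from $M$ alone, in the manner of the Loewner construction \cite{MA}:
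\[
\Sigma(M)=\Big(-\check A^T-M_A^{-1}\Big(\sum_kM_k\check N_k^T+M_B\check B^T\Big),\ \ M_A^{-1}M_k,\ \ M_A^{-1}M_B,\ \ M_C\Big).
\]
It has the following properties.
\begin{enumerate}[label=(M\arabic*)]
\item For every stable $\zeta'$, the tuple $M(\zeta')$ is consistent. The step $g(\zeta')$ is defined exactly when its entry $M_A$ is invertible, and then $g(\zeta')=\Sigma(M(\zeta'))$. This follows from \eqref{eq:WAV} with zero residuals.
\item If \eqref{eq:PG} holds and $\tW^T\tV$ is invertible, then $\tM$ is consistent and $\tz_r=\Sigma(\tM)$. This also follows from \eqref{eq:WAV}.
\item Let $M$ be consistent, $M_A$ invertible and $\Sigma(M)$ stable. Then the solutions of \eqref{eq:exact} for $\Sigma(M)$ are $I$ and $M_A^T$, and so $M(\Sigma(M))=M$. Indeed, the first equation is the definition of the state matrix of $\Sigma(M)$, and the transpose of the second is $\cD(M)=0$.
\end{enumerate}
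By (M1), our task is to find a system near $\zeta$ with prescribed moments.

\subsubsection{Orthonormal Coordinates for the Tangent Space}

Let $\zeta_1,\zeta_2$ be stable systems of the same order. For a tuple $\delta=(\delta_A,\delta_k,\delta_B,\delta_C)$ of matching size, define the stable system
\begin{equation}\label{eq:tau}
\tau_{\zeta_1,\zeta_2}(\delta)=\left(\begin{bmatrix}A_1&\delta_A\\0&A_2\end{bmatrix},\ \begin{bmatrix}N_{1k}&\delta_k\\0&N_{2k}\end{bmatrix},\ \begin{bmatrix}\delta_B\\B_2\end{bmatrix},\ \begin{bmatrix}C_1&\delta_C\end{bmatrix}\right).
\end{equation}
The triangular structure makes its kernels linear in $\delta$. These systems therefore form a finite-dimensional subspace $\cT(\zeta_1,\zeta_2)$ of $\cH$. Using the state $(x_1-x_2,x_2)$, we see that
\begin{equation}\label{eq:secant}
\zeta_1-\zeta_2=\tau_{\zeta_1,\zeta_2}(A_1-A_2,\ N_{1k}-N_{2k},\ B_1-B_2,\ C_1-C_2).
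\end{equation}
In particular, $\cT(\zeta_1,\zeta_1)$ is the tangent space at $\zeta_1$: it consists of the derivatives of $\zeta_1$ with respect to its matrices.

Now let $\zeta_1,\zeta_2$ be minimal of order $r$, with Gramians $P_i,Q_i$ and Lyapunov operators $\cL_i$. Write the Gramian $P$ of \eqref{eq:tau} as $\left[\begin{smallmatrix}P_{11}&P_{12}\\P_{12}^T&P_2\end{smallmatrix}\right]$. Its off-diagonal block solves the equation in \eqref{eq:cross}, with $B_1B_2^T$ replaced by the left side of
\begin{equation}\label{eq:gauge}
\delta_AP_2+\sum_k\delta_kP_2N_{2k}^T+\delta_BB_2^T=0 .
\end{equation}
Thus $P_{12}=0$ if and only if \eqref{eq:gauge} holds. The change of state $\left[\begin{smallmatrix}I&-P_{12}P_2^{-1}\\0&I\end{smallmatrix}\right]$ preserves the form \eqref{eq:tau}, alters only $\delta$, and makes $P_{12}$ zero. So every element of $\cT(\zeta_1,\zeta_2)$ has a representative that satisfies \eqref{eq:gauge}. For such a representative, $\cL_1(P_{11})+\sum_k\delta_kP_2\delta_k^T+\delta_B\delta_B^T=0$. Since $\tr(C_1P_{11}C_1^T)=-\langle Q_1,\cL_1(P_{11})\rangle$, we obtain
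\[
\|\tau_{\zeta_1,\zeta_2}(\delta)\|_{H_2}^2=\|\delta_CP_2^{1/2}\|_F^2+\|Q_1^{1/2}\delta_B\|_F^2+\sum_k\|Q_1^{1/2}\delta_kP_2^{1/2}\|_F^2 .
\]
Given a tuple $z=(z_C,z_B,z_k)$, set
\[
\delta_C=z_CP_2^{-1/2},\qquad \delta_B=Q_1^{-1/2}z_B,\qquad \delta_k=Q_1^{-1/2}z_kP_2^{-1/2},
\]
determine $\delta_A$ from \eqref{eq:gauge}, and put $J_{\zeta_1,\zeta_2}z=\tau_{\zeta_1,\zeta_2}(\delta)$. We have shown that $J_{\zeta_1,\zeta_2}$ is a linear isometry onto $\cT(\zeta_1,\zeta_2)$. It depends continuously on the matrices of $\zeta_1$ and $\zeta_2$.

For $\zeta_1=\zeta_2=\cz$ we write simply $\tau$, $\cT$ and $J$. Then $J^*J$ is the identity, and $\Pi=JJ^*$ is the orthogonal projector of $\cH$ onto $\cT$.

Next we compute $J^*\zeta$. For the pair $\zeta,\tau(\delta)$, the solution of \eqref{eq:cross} is $[X\ \ V]$, where
\[
\cS_\zeta(X)+V\delta_A^T+\sum_kN_kV\delta_k^T+B\delta_B^T=0 .
\]
We have $\tr(CX\check C^T)=-\langle X,\cS_\zeta^*(W)\rangle=-\langle\cS_\zeta(X),W\rangle$. Adding $\tr(CV\delta_C^T)$ gives
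\begin{equation}\label{eq:pairing}
\langle\zeta,\tau(\delta)\rangle_{H_2}=\langle M(\zeta),\delta\rangle .
\end{equation}
This is the calculation behind the optimality conditions of \cite{ZL,BB}, and it holds for every stable system in place of $\zeta$. It shows that two stable systems have the same moments if and only if they have the same projection onto $\cT$. Substituting $\delta_A=-\sum_k\delta_k\check N_k^T-\delta_B\check B^T$ from \eqref{eq:gauge}, we get $J^*\zeta=\Gamma M(\zeta)$, where
\begin{equation}\label{eq:Gamma}
\Gamma M=\Big(M_C,\ \ \check Q^{-1/2}(M_B-M_A\check B),\ \ \check Q^{-1/2}(M_k-M_A\check N_k)\Big).
\end{equation}

\subsubsection{The Perturbed Model and a Correction for Arbitrary Solvers}

The kernel of $\Gamma$ consists of the tuples $(Z,Z\check N_k,Z\check B,0)$ with $Z\in\R^{r\times r}$. By \eqref{eq:normal},
\begin{equation}\label{eq:kernel}
\cD(Z,Z\check N_k,Z\check B,0)=\check A^TZ+\sum_k\check N_k^TZ\check N_k+Z\check A=\check{\cL}^*(Z).
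\end{equation}
The operator $\check{\cL}^*$ is invertible, which has two consequences.

First, $\Gamma$ is injective on consistent tuples. Given a consistent $M$, define
\begin{equation}\label{eq:perturbed}
\tz=\zeta+J\,\Gamma\big(M-M(\zeta)\big).
\end{equation}
This is a stable system of order $n+2r$, and $\Gamma M(\tz)=J^*\tz=\Gamma M$. As $M(\tz)$ is also consistent, we conclude that $M(\tz)=M$.

Second, any $\tM$ can be made consistent without changing $\Gamma\tM$. In the coordinates \eqref{eq:normal}, solve the $r\times r$ equation
\begin{equation}\label{eq:correction}
\check{\cL}^*(Z)=R_C^T\tV-\tW^TR_B,\qquad\text{and put}\qquad M^c=\tM+(Z,Z\check N_k,Z\check B,0).
\end{equation}
By \eqref{eq:defect} and \eqref{eq:kernel}, $M^c$ is consistent, and $\Gamma M^c=\Gamma\tM$. We call $\tz_r^{\,c}=\Sigma(M^c)$ the result of the \emph{corrected step}. It is defined when $\tW^T\tV+Z$ is invertible, and it needs no further large solve. Under \eqref{eq:PG} we have $Z=0$, and $\tz_r^{\,c}=\tz_r$ by (M2).

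Finally, we describe all full models that reproduce a given stable model $\hz$ of order $r$. Call $\hz$ \emph{regular} if the two $r\times r$ solutions of \eqref{eq:exact} for $\hz$ are invertible. If $g(\zeta')=\hz$ for a stable $\zeta'$, then (M1) and (M3) show that $\hz$ is regular and $M(\zeta')=M(\hz)$. Conversely, if $\hz$ is regular, a step applied to $\hz$ is a change of coordinates, so $g(\hz)=\hz$. By (M1), every stable $\zeta'$ with $M(\zeta')=M(\hz)$ then satisfies $g(\zeta')=\hz$. The systems that reproduce a regular $\hz$ are therefore those with $\Pi\zeta'=\Pi\hz$. By Pythagoras' theorem, the nearest of them to $\zeta$ is $\zeta+\Pi(\hz-\zeta)$. We have proved the following.

\begin{theorem}\label{thm:first}
Let $\zeta$ be stable, and let $\cz$ be stable and minimal.
\begin{enumerate}[label=(\alph*)]
\item If $M$ is consistent and $M_A$ is invertible, then the system $\tz$ in \eqref{eq:perturbed} is stable, has order $n+2r$, and satisfies
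\[
g(\tz)=\Sigma(M),\qquad \|\zeta-\tz\|_{H_2}=\|\Gamma(M-M(\zeta))\|_F .
\]
\item A stable model $\hz$ of order $r$ equals $g(\zeta')$ for some stable $\zeta'$ if and only if it is regular. In that case the nearest such $\zeta'$ is unique in $\cH$, it is given by \eqref{eq:perturbed} with $M=M(\hz)$, and
\[
\eta(\hz)=\|\Pi(\zeta-\hz)\|_{H_2}=\|\Gamma(M(\hz)-M(\zeta))\|_F .
\]
\end{enumerate}
\end{theorem}

\subsection{The Second Condition of Backward Stability}\label{sec:second}

We now bound $\|\Gamma(\tM-M(\zeta))\|_F$ for arbitrary $\tV$ and $\tW$. Define
\[
\gamma=2\max\big\{\|\cL^{-1}(I)\|,\ \|(\cL^*)^{-1}(I)\|\big\},\qquad
\mu=\max\big\{0,\lambda_{\max}(\cL^*(I))\big\},\qquad
\omega=\sqrt{1+\mu\gamma/2}.
\]
Let $\Theta=-(\cL^*)^{-1}(I)\succ0$, so that $\|\Theta\|\le\gamma/2$. We have $Q\preceq\|C\|^2\Theta$ by Theorem~\ref{thm:known}, and $\tr P=\tr(B^T\Theta B)$. Hence
\begin{equation}\label{eq:gram}
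\|Q\|\le\tfrac12\gamma\|C\|^2,\qquad \tr P\le\tfrac12\gamma\|B\|_F^2 .
\end{equation}

The following identity removes the iterate from the estimates. Suppose that $\cS_\zeta(D)+G\check B^T+R=0$, and let
\[
\Delta(D,G)=\big[\,G-D\check B,\ \ N_1D-D\check N_1,\ \ldots,\ N_mD-D\check N_m\,\big].
\]
Put $E=G\check B^T+\sum_kN_kD\check N_k^T=-AD-D\check A^T-R$. Expanding the product and using \eqref{eq:normal}, we find
\begin{align}
\Delta\Delta^T&=GG^T+\sum_kN_kDD^TN_k^T-ED^T-DE^T-D(\check A+\check A^T)D^T\notag\\
&=GG^T+\cL(DD^T)+RD^T+DR^T .\label{eq:energy}
\end{align}

We first apply this to $\Delta_V=\Delta(V,B)$, for which $R=0$. Taking the trace, and using \eqref{eq:schur} and \eqref{eq:gram}, gives
\begin{equation}\label{eq:DV}
\|\Delta_V\|_F^2=\|B\|_F^2+\tr\big(V^T\cL^*(I)V\big)\le\|B\|_F^2+\mu\tr P\le\omega^2\|B\|_F^2 .
\end{equation}

Next let $D=\tV-V$, so that $\cS_\zeta(D)+R_B=0$, and let $\Delta_D=\Delta(D,0)$. For every symmetric $X$, \eqref{eq:energy} gives
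\[
\tr(\Delta_D^TX\Delta_D)-\tr\big(D^T\cL^*(X)D\big)=2\tr(D^TXR_B)\le2\|X\|\,\|D\|_F\,\rho_B .
\]
We choose $X=\Theta$, $X=Q$ and $X=I$ in turn, and obtain
\begin{gather}
\|D\|_F\le\gamma\rho_B,\label{eq:D1}\\
\|CD\|_F^2+\tr(\Delta_D^TQ\Delta_D)\le2\gamma\|Q\|\rho_B^2\le\gamma^2\|C\|^2\rho_B^2,\label{eq:D2}\\
\|\Delta_D\|_F^2\le\mu\gamma^2\rho_B^2+2\gamma\rho_B^2=2\gamma\omega^2\rho_B^2 .\label{eq:D3}
\end{gather}

For the second solve, let $D'=(\tW-W)\check Q^{-1/2}$ and
\[
A_\circ=\check Q^{-1/2}\check A^T\check Q^{1/2},\qquad N_{\circ k}=\check Q^{-1/2}\check N_k^T\check Q^{1/2},\qquad B_\circ=\check Q^{-1/2}\check C^T .
\]
By the equation for $\check Q$, these matrices satisfy \eqref{eq:normal}. Also,
\[
A^TD'+D'A_\circ^T+\sum_kN_k^TD'N_{\circ k}^T+R_C\check Q^{-1/2}=0 .
\]
The proof of \eqref{eq:D1}, with $\cL$ and $\cL^*$ interchanged, therefore gives
\begin{equation}\label{eq:D4}
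\|D'\|_F\le\gamma\rho_C .
\end{equation}

If we place the last $m+1$ entries of \eqref{eq:Gamma} side by side, then $\Gamma M(\zeta;X,Y)=(CX,\ \check Q^{-1/2}Y^T\Delta(X,B))$. Since $\Delta(\tV,B)=\Delta_V+\Delta_D$,
\[
\Gamma\big(\tM-M(\zeta)\big)=\big(CD,\ \check Q^{-1/2}W^T\Delta_D\big)+\big(0,\ (D')^T(\Delta_V+\Delta_D)\big).
\]
By \eqref{eq:schur} and \eqref{eq:D2}, the first term has norm at most $\gamma\|C\|\rho_B$. The second is bounded by \eqref{eq:DV}, \eqref{eq:D3} and \eqref{eq:D4}. This proves the next theorem.

\begin{theorem}\label{thm:second}
Let $\zeta$ be stable, and let $\cz$ be stable and minimal. For all $\tV,\tW\in\R^{n\times r}$,
\[
\big\|\Gamma\big(\tM-M(\zeta)\big)\big\|_F\le\Phi_\zeta(\rho_B,\rho_C):=\gamma\|C\|\,\rho_B+\gamma\omega\|B\|_F\,\rho_C+\gamma\omega\sqrt{2\gamma}\,\rho_B\rho_C .
\]
\end{theorem}

Together, the two theorems give our main result.

\begin{corollary}\label{cor:main}
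Let $\zeta$ be stable, let $\cz$ be stable and minimal, and let $\tV,\tW$ have residuals of any size. In each of the following cases there is a stable system $\tz$ of order $n+2r$ with the stated properties.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:PG} holds and $\tW^T\tV$ is invertible, then $g(\tz)=\tz_r$ and $\|\zeta-\tz\|_{H_2}\le\Phi_\zeta(\rho_B,\rho_C)$.
\item For any solver, if the corrected step \eqref{eq:correction} is defined, then $g(\tz)=\tz_r^{\,c}$ and $\|\zeta-\tz\|_{H_2}\le\Phi_\zeta(\rho_B,\rho_C)$.
\item For any solver, if the uncorrected model $\tz_r$ is defined, stable and regular, then $g(\tz)=\tz_r$ and
\[
\|\zeta-\tz\|_{H_2}\le\Phi_\zeta(\rho_B,\rho_C)+\Phi_{\tz_r}\big(\|(\tW_r^T\tV_r)^{-1}\|\,\rho_B,\ \rho_C\big).
\]
Here $\tV_r,\tW_r$ are the orthonormal bases of line 3b, and $\Phi_{\tz_r}$ is formed from the matrices of line 3c.
\end{enumerate}
In each case, if the computed model is stable, then no stable system of any order that reproduces it is closer to $\zeta$ than $\tz$.
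\end{corollary}

\begin{proof}
For (b), apply Theorem~\ref{thm:first}(a) to $M^c$, and use $\Gamma M^c=\Gamma\tM$ and Theorem~\ref{thm:second}. Part (a) is the case $Z=0$.

For (c), let $U^T=(\tW_r^T\tV_r)^{-1}\tW_r^T$, so that $U^T\tV_r=I$. Write $\tV=\tV_rK$ and $\tW=UL$ with $K,L\in\R^{r\times r}$. Multiplying the two equations \eqref{eq:inexact} by $U^T$ and $\tV_r^T$ shows that $K,L$ are inexact solutions of \eqref{eq:exact} for $\tz_r$, with residuals $U^TR_B$ and $\tV_r^TR_C$. Moreover, $M(\tz_r;K,L)=\tM$. So Theorem~\ref{thm:second}, applied to $\tz_r$, bounds $\|\Gamma(\tM-M(\tz_r))\|_F$ by the second term in (c). The claim now follows from Theorem~\ref{thm:first}(b) and the triangle inequality.

The last statement follows from Theorem~\ref{thm:first}(b), together with (M3) in cases (a) and (b).
\end{proof}

For example, suppose that $\cL(I)\preceq-2\alpha I$ and $\cL^*(I)\preceq-2\alpha I$ for some $\alpha>0$. Then $\omega=1$, and $\gamma\le1/\alpha$ by Theorem~\ref{thm:known}. In cases (a) and (b) we get, for every $n$ and $r$,
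\[
\|\zeta-\tz\|_{H_2}\le\frac1\alpha\Big(\|C\|\,\rho_B+\|B\|_F\,\rho_C+\sqrt{2/\alpha}\,\rho_B\rho_C\Big).
\]

\section{Analysis}\label{sec:analysis}

We first review the assumptions of Corollary~\ref{cor:main}. We then return to perturbations of $A$ alone, and finally pass from the backward error to accuracy.

\subsection{The Assumptions and the Residual Weights}

\begin{enumerate}[label=(\alph*)]
\item Minimality of a stable iterate is needed for the exact step to exist. Indeed, $\left[\begin{smallmatrix}P&V\\V^T&\check P\end{smallmatrix}\right]\succeq0$ implies $\ker\check P\subseteq\ker V$, and likewise $\ker\check Q\subseteq\ker W$.
\item Stability of the iterate is a real restriction, since neither the exact nor the corrected step guarantees a stable output. Theorem~\ref{thm:Aonly} below allows unstable iterates, with constants that depend on the iterate.
\item Regularity in Corollary~\ref{cor:main}(c) is necessary, by Theorem~\ref{thm:first}(b). If $g(\zeta)$ is defined and stable, then it is regular. By continuity, $\tz_r$ is then stable and regular for all sufficiently small residuals.
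\item The weights $\check P^{-1/2}$ and $\check Q^{-1/2}$ can be large. They are known before the solves begin, so $\rho_B$ and $\rho_C$ can serve as stopping criteria. They lose nothing against the measure $\|F\|$ of \cite{CA}. That matrix satisfies $F\tV=R_B$ and $F^T\tW=R_C$. By \eqref{eq:schur}, \eqref{eq:D1} and \eqref{eq:D4},
\[
\rho_B\le\|F\|\big(\sqrt{\tr P}+\gamma\rho_B\big),\qquad \rho_C\le\|F\|\big(\sqrt{\tr Q}+\gamma\rho_C\big).
\]
Hence $\rho_B+\rho_C=\mathcal O(\|F\|)$ as $F\to0$, uniformly in the iterate.
\end{enumerate}

\subsection{Perturbation of the State Matrix Only}

Write $\zeta_F=(A+F,N_k,B,C)$. In \cite{BGW,CA}, $F$ is chosen so that $\tV$ and $\tW$ themselves become exact solutions, which forces $\tW^TR_B=R_C^T\tV$. However, the reduced model depends only on their ranges. We may therefore change the bases before constructing $F$.

\begin{theorem}\label{thm:Aonly}
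Let $\zeta$ be stable.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma\|F\|<1$, then $\zeta_F$ is stable and
\[
\|\zeta-\zeta_F\|_{H_2}\le\gamma\|C\|\,\|F\|\left(\frac{\tr P}{1-\gamma\|F\|}\right)^{1/2}.
\]
\item Let $\cz$ be any iterate for which $\zeta_r=g(\zeta)$ is defined and $\cS_{\zeta_r}$ is invertible. There are $\varepsilon,c>0$, depending on $\zeta$ and $\cz$, with the following property. For any solves with $\|R_B\|+\|R_C\|\le\varepsilon$, there is an $F$ of rank at most $2r$ such that
\[
g(\zeta_F)=\tz_r,\qquad \|F\|\le c\,(\|R_B\|+\|R_C\|).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\cL^*(\Theta)+F^T\Theta+\Theta F\preceq-(1-\gamma\|F\|)I$, the system $\zeta_F$ is stable. Its Gramian $P_F$ satisfies $\cL(P_F-P)+FP_F+P_FF^T=0$. Taking the inner product with $\Theta$ gives $\tr P_F-\tr P\le\gamma\|F\|\tr P_F$.

By \eqref{eq:secant}, $\zeta-\zeta_F=\tau_{\zeta,\zeta_F}(-F,0,0,0)$. The Gramian $\left[\begin{smallmatrix}P_{11}&P_{12}\\P_{12}^T&P_F\end{smallmatrix}\right]\succeq0$ of this system satisfies $\cL(P_{11})=FP_{12}^T+P_{12}F^T$. Factor it so that $P_{11}=G_1G_1^T$, $P_{12}=G_1G_2^T$ and $P_F=G_2G_2^T$. Taking the inner product with $\Theta$ again gives
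\[
\|G_1\|_F^2=-2\tr(G_1^T\Theta FG_2)\le\gamma\|F\|\,\|G_1\|_F\|G_2\|_F .
\]
The bound follows, because $\|\zeta-\zeta_F\|_{H_2}=\|CG_1\|_F$ and $\|G_2\|_F^2=\tr P_F$.

(b) Let $U=\tW(\tV^T\tW)^{-1}$, and realize $\tz_r$ as $(U^TA\tV,\ U^TN_k\tV,\ U^TB,\ C\tV)$. Let $K,L$ be the exact solutions of \eqref{eq:exact} for this realization. Put $V'=\tV K$ and $W'=UL$, and let $R_B',R_C'$ be their residuals for $\zeta$. All these matrices are rational functions of $(R_B,R_C)$, and by hypothesis they are defined near $(0,0)$. At that point $K=I$ and $L=V^TW$, so $V'=V$, $W'=W$ and $R_B'=R_C'=0$. Hence, for small residuals, $K$ and $L$ are invertible and $\|R_B'\|+\|R_C'\|=\mathcal O(\|R_B\|+\|R_C\|)$.

The equations for $K$ and $L$ say that $U^TR_B'=0$ and $\tV^TR_C'=0$. So $V',W'$ have the same ranges as $\tV,\tW$, and they satisfy \eqref{eq:PG}. We can now use the perturbation of \cite{BGW,CA},
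\[
F=R_B'\big((W')^TV'\big)^{-1}(W')^T+V'\big((W')^TV'\big)^{-1}(R_C')^T .
\]
It has the required rank and size, and $FV'=R_B'$, $F^TW'=R_C'$, $(W')^TFV'=0$. For small $F$, the operator $\cS_{\zeta_F}$ is invertible. Thus $V',W'$ are the exact solutions for $\zeta_F$, and projecting $\zeta_F$ with them gives $\tz_r$.
\end{proof}

\subsection{Conditioning and Accuracy of the Reduced System}

The absolute condition number of a step is
\[
\kappa=\limsup_{\zeta'\to\zeta}\frac{\|g(\zeta')-g(\zeta)\|_{H_2}}{\|\zeta'-\zeta\|_{H_2}},
\]
where $\zeta'$ runs over stable systems of any order and tends to $\zeta$ in $\cH$.

\begin{theorem}\label{thm:cond}
Let $\zeta$ be stable, let $\cz$ be stable and minimal, and suppose that $\zeta_r=g(\zeta)$ is defined and stable. Let $\theta$ be the largest principal angle between $\cT$ and $\cT(\zeta_r,\zeta_r)$. Then $\theta<\pi/2$ and $\kappa=1/\cos\theta$. In particular, $\kappa=1$ if $\zeta_r=\cz$. As the residuals tend to zero, both $\hz=\tz_r$ and $\hz=\tz_r^{\,c}$ satisfy
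\[
\eta(\hz)\le\|\zeta_r-\hz\|_{H_2}\le\big(\kappa+o(1)\big)\,\eta(\hz).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:first}(b), $\zeta_r$ is regular and $\Pi\zeta=\Pi\zeta_r$. By \eqref{eq:schur}, applied to $\zeta_r$, it is also minimal. Let the matrices of a model $\hz$ tend to those of $\zeta_r$. Then $\hz$ is eventually stable, regular and minimal, and $\eta(\hz)=\|\Pi(\hz-\zeta_r)\|_{H_2}$. By \eqref{eq:secant}, $\hz-\zeta_r$ lies in the range of the isometry $J_{\hz,\zeta_r}$. Therefore
\begin{equation}\label{eq:two}
\sigma_{\min}\big(J^*J_{\hz,\zeta_r}\big)\,\|\hz-\zeta_r\|_{H_2}\le\eta(\hz)\le\|\hz-\zeta_r\|_{H_2},
\end{equation}
and the singular value tends to $\sigma_{\min}(J^*J_{\zeta_r,\zeta_r})=\cos\theta$.

By \eqref{eq:pairing}, $M(\zeta')$ is a bounded linear function of $\zeta'\in\cH$. So the matrices of $g(\zeta')=\Sigma(M(\zeta'))$ differ from those of $\zeta_r=\Sigma(M(\zeta))$ by $\mathcal O(\|\zeta'-\zeta\|_{H_2})$. With \eqref{eq:secant}, this shows that $\kappa<\infty$. Taking $\hz=g(\zeta')$ in \eqref{eq:two}, and using $\eta(\hz)\le\|\zeta'-\zeta\|_{H_2}$, gives $\kappa\cos\theta\le1$.

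For the reverse inequality, choose a unit vector $\xi=\tau_{\zeta_r,\zeta_r}(\delta)$ with $\|\Pi\xi\|_{H_2}=\cos\theta$. Let $\hz_t$ be obtained by adding $t\delta$ to the matrices of $\zeta_r$. By \eqref{eq:secant}, $\hz_t-\zeta_r=t\xi+o(t)$. For small $t>0$, Theorem~\ref{thm:first}(b) gives a stable $\zeta_t'$ with $g(\zeta'_t)=\hz_t$ and $\|\zeta_t'-\zeta\|_{H_2}=t\cos\theta+o(t)$. This distance is not zero, because $\hz_t\ne\zeta_r$. As $\kappa$ is finite, we get $\cos\theta>0$ and $\kappa\ge1/\cos\theta$.

Finally, in suitable coordinates the matrices of $\tz_r$ and $\tz_r^{\,c}$ tend to those of $\zeta_r$ as the residuals vanish. So the last claim follows from \eqref{eq:two}.
\end{proof}

\section{Examples}\label{sec:examples}

We show by exact calculation that Corollary~\ref{cor:main} cannot be improved in three respects. In all examples $N_k=0$ and $\check N_k=0$, while the perturbed model may be any stable bilinear system.

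\subsection{A Diffusion Model}

The first example shows that all $2r$ additional states are needed.

\begin{theorem}\label{thm:order}
Let $r\ge1$, $n=r+1$ and $\nu\in\{0,2\}$. There are a stable system $\zeta$ of order $n$, stable minimal iterates $\cz_\sigma$ of order $r$, and solves satisfying \eqref{eq:PG} with $\rho_B,\rho_C\to0$ as $\sigma\to0$, for which the following holds. For some $c>0$ and all small $\sigma>0$, every stable system of order less than $n+2r-\nu$ that reproduces $\tz_r$ has distance at least $c$ from $\zeta$. For $\nu=2$, the residuals also tend to zero relative to the right-hand sides.
\end{theorem}

\begin{proof}
Let $A$ be the $n\times n$ tridiagonal matrix with $-2$ on the diagonal and $1$ next to it, and let $A_r$ be its leading $r\times r$ block. Both are negative definite. By strict interlacing, their $n+r$ eigenvalues are distinct. Let $B=C^T=\left[\begin{smallmatrix}b\\\beta\end{smallmatrix}\right]$ with $b\in\R^r$, and define
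\[
h(s)=B^T(sI-A)^{-1}B,\qquad h_r(s)=b^T(sI-A_r)^{-1}b,\qquad \varphi(s)=\beta+e_r^T(sI-A_r)^{-1}b .
\]
Block elimination gives $h(s)-h_r(s)=\varphi(s)^2\,e_n^T(sI-A)^{-1}e_n$.

We require that $\beta\neq0$, that $B$ is not orthogonal to any eigenvector of $A$, and that $b$ is not orthogonal to any eigenvector of $A_r$. For $\nu=0$ we also require $\varphi(0)\ne0$. These requirements exclude finitely many hyperplanes. For $\nu=2$ we take $B=A\left[\begin{smallmatrix}z\\0\end{smallmatrix}\right]$, which gives $\varphi(0)=0$, and require $\varphi'(0)=-e_r^TA_r^{-1}z\ne0$. Every eigenvector of $A$ has a nonzero first entry, so again only finitely many hyperplanes of vectors $z$ are excluded. In both cases $h-h_r=f/q$ in lowest terms, where $\deg q=n+r$, $\deg f=n+r-1$, and $f$ vanishes at $0$ to order exactly $\nu$.

Take $\check A=-\sigma\operatorname{diag}(1,\ldots,r)$ and $\check B=\check C^T=\sqrt\sigma\,(1,\ldots,1)^T$. Then $\check P=\check Q=[1/(i+j)]_{i,j}$ is positive definite and independent of $\sigma$. Let $\tV=\tW$ have the columns
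\[
\sqrt\sigma\begin{bmatrix}(j\sigma I-A_r)^{-1}b\\0\end{bmatrix},\qquad j=1,\ldots,r .
\]
They are independent, since in an eigenbasis of $A_r$ their upper parts form a Cauchy matrix with nonzero row scalings. The $j$th column of $R_B=R_C$ is $-\sqrt\sigma\,\varphi(j\sigma)e_n$. This proves \eqref{eq:PG} and the claims about the residuals. For every $\sigma$, the computed model is $(A_r,0,b,b^T)$.

Suppose that, along a sequence $\sigma\to0$, stable systems $\zeta_\sigma$ of order at most $d$ reproduce this model and tend to $\zeta$ in $\cH$. It suffices to show that $d\ge n+2r-\nu$. Let $h_\sigma$ be the Laplace transform of the first kernel of $\zeta_\sigma$. Then $h_\sigma(s)\to h(s)$ for every $s>0$. We have $M(\zeta_\sigma)=M(\tz_r)$, an equality that does not depend on the coordinates of the iterate. In the present coordinates, the $j$th entry of $M_C$ is $\sqrt\sigma\,h_\sigma(j\sigma)$, and the $j$th diagonal entry of $M_A$ is $-\sigma h_\sigma'(j\sigma)$. So $h_\sigma-h_r$ and its derivative vanish at each $j\sigma$. Consequently,
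\[
\big(h_\sigma(s)-h_r(s)\big)\,v_\sigma(s)=u_\sigma(s)\prod_{j=1}^r(s-j\sigma)^2
\]
for polynomials with $v_\sigma\ne0$, $\deg v_\sigma\le d+r$ and $\deg u_\sigma\le d-r-1$.

Scale $(u_\sigma,v_\sigma)$ so that its coefficient vector has norm one, and pass to a subsequence with limit $(u,v)\ne(0,0)$. Then $fv=s^{2r}uq$, and so $u\ne0$. The polynomial $f/s^\nu$ is coprime to $s^{2r}q$, hence it divides $u$. This gives $d-r-1\ge n+r-1-\nu$, as required.
\end{proof}

In particular, a perturbation of the original matrices $A,N_k,B,C$ cannot in general give a bound that is uniform in the iterate.

\subsection{Two Decoupled Models}

Here $n=m=p=2$ and $r=1$. The first model shows that the linear terms of $\Phi_\zeta$ are sharp. For $\alpha,\sigma>0$ and $0<t\le1$, take
\[
A=-\alpha I,\qquad B=C=\operatorname{diag}(t,1),\qquad \check A=-\sigma,\qquad \check B=\check C^T=\sqrt{2\sigma}\,e_1^T .
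\]
Then $\gamma=1/\alpha$, $\omega=1$ and $\check P=\check Q=1$, and $V=W$ is a nonzero multiple of $e_1$. Add $\epsilon e_2$, with $\epsilon>0$, to one of $V,W$ and keep the other exact. Then \eqref{eq:PG} holds, the nonzero residual has norm $(\alpha+\sigma)\epsilon$, and $\tz_r$ is stable. By Theorem~\ref{thm:first} and \eqref{eq:Gamma}, $\eta(\tz_r)=\epsilon$ in both cases. The ratio $\Phi_\zeta/\eta(\tz_r)$ is $1+\sigma/\alpha$ if $V$ is perturbed, and $(1+\sigma/\alpha)\sqrt{1+t^2}$ if $W$ is perturbed. Both ratios tend to one as $\sigma,t\to0$.

The second model shows that, for an arbitrary solver, the uncorrected step has no bound that is uniform in the iterate and vanishes with the residuals. For small $t>0$, let $v=(\cos t,\sin t)^T$ and take
\[
A=-I,\qquad B=C=I,\qquad \check A=-1,\qquad \check B=\sqrt2\,v^T,\qquad \check C=\sqrt2\,e_2 .
\]
Then $\check P=\check Q=1$, $V=v/\sqrt2$ and $W=e_2/\sqrt2$, so the exact step is defined. Let $\tW=W$ and $\tV=(\cos t,\sin^2t)^T/\sqrt2$. We have $\rho_C=0$ and $\rho_B=\sqrt2(\sin t-\sin^2t)\to0$ as $t\to0$. The model $\tz_r$ is stable and regular, and its moment $M_C$ is $(\cot t,\sin t)^T/\sqrt2$. By Theorem~\ref{thm:first}(b),
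\[
\eta(\tz_r)\ge\frac{\cot t-\cos t}{\sqrt2}\longrightarrow\infty .
\]
For the same solves, $\tW^T\tV+Z=\sin^2t-\tfrac12\sin t\ne0$. The corrected step is thus defined, and Corollary~\ref{cor:main}(b) gives $\eta(\tz_r^{\,c})\le\rho_B\to0$.

\section{Conclusions}\label{sec:conclusions}

For a stable full model and a stable, minimal iterate, the backward error of a well-defined BIRKA step with Petrov-Galerkin solves is bounded in terms of the weighted residuals and constants of the full model. One additional $r\times r$ Lyapunov equation extends the bound to every solver. The perturbed model is the nearest one whenever the computed model is stable, and its $2r$ additional states cannot in general be avoided.

As in \cite{CA}, the perturbed model changes from step to step, and we make no claim about convergence of the outer iteration. For unstable iterates we have only the local result of Theorem~\ref{thm:Aonly}. We have not tested the corrected step numerically. Its behaviour in finite precision, and a uniform bound for truncated BIRKA, remain to be studied.

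\end{document}
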